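# Smooth and Sparse Optimal Transport with Optimal Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization makes optimal transport (OT) smooth but changes its value. For entropic regularization of strength $\gamma$, Blondel, Seguy and Rolet confined this error to an interval of length $\gamma\min\{H(\boldsymbol a),H(\boldsymbol b)\}$, where $\boldsymbol a$ and $\boldsymbol b$ are the marginals. We construct an explicit regularizer with the *same smoothness* whose bound is never larger, and can stay bounded while the exact worst-case entropic error diverges. A variant gives *sparse* plans and loses only a factor arbitrarily close to one. The new bound is governed by an average $S$ of square roots of the information content of the marginals. We also prove a matching lower bound. For every pair of marginals, the smallest error constant $W$ among *all* smoothings of OT in the $\infty$-norm satisfies $\sqrt W=S+O(1)$, with a remainder that vanishes with the largest atom. A second formula determines $W$ up to a universal factor for all marginals.

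## 1 Introduction

OT between discrete distributions is a linear program, so its value is not differentiable and its solution can jump when the costs change. The usual remedy is a strongly convex penalty, most often the negative entropy (Cuturi, 2013). Increasing the penalty improves smoothness and worsens accuracy. Regularizers should therefore be compared by their error at a given smoothness.

Blondel et al. (2018) raised this question. Their Theorem 1 bounds the error of the entropy and of the squared $2$-norm, uniformly over cost matrices. Later work on minimum-entropy couplings determines the best possible entropic constant to within an additive $1/e$ by a formula (Compton et al., 2023), and to any fixed accuracy by an algorithm (Compton, 2025; Wang, 2026). A substantial further improvement must therefore come from a different regularizer.

**Our contributions.** We work with the norms in which the entropy is usually analyzed: the $1$-norm on plans, and the $\infty$-norm on costs and dual variables.

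We define a weighted and shifted entropy whose weights are computed from the marginals. It has the strong convexity constant of the ordinary entropy, a closed-form dual and a smooth semi-dual, and it can output exact zeros (§3).

We then bound its approximation error (Theorem 1, §4). This improves the entropic bound of Blondel et al. and its later refinement. The gain over the *exact* worst-case entropic error can be a factor of order $\sqrt{\log n}$ on $n$ atoms (§5).

Finally, we bound from below the error of every smooth approximation of OT, whether or not it comes from a regularizer. This shows that Theorem 1 has the optimal leading term (Theorem 2). Together with a second construction, it gives the optimal error up to a universal factor for all marginals (Theorem 3).

**Notation.** Vectors are bold, and a matrix $T$ has entries $t_{i,j}$ and columns $\boldsymbol t_j$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\triangle^m$ for the probability simplex, $H$ for the entropy and $[x]_+=\max\{x,0\}$. Logarithms are natural. Unless stated otherwise, $m,n\ge2$, and $\boldsymbol a\in\triangle^m$ and $\boldsymbol b\in\triangle^n$ have positive entries sorted in nonincreasing order.

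## 2 Background

**Convex analysis.** A continuous function $\Omega$ on a compact convex set is *$\gamma$-strongly convex* if, for all $T,T'$ in that set and $s\in[0,1]$,
$$\Omega((1-s)T+sT')\le(1-s)\Omega(T)+s\Omega(T')-\tfrac\gamma2s(1-s)\|T-T'\|_1^2.$$
A differentiable function $F$ is *$\frac1\gamma$-smooth* if $\|\nabla F(C)-\nabla F(C')\|_1\le\frac1\gamma\|C-C'\|_\infty$. When $\Omega$ is $\gamma$-strongly convex, its conjugate $Z\mapsto\max_T\langle T,Z\rangle-\Omega(T)$ is $\frac1\gamma$-smooth, and the maximizer is its gradient (Nesterov, 2005, Theorem 1).

**Optimal transport.** Let $\mathcal U(\boldsymbol a,\boldsymbol b)=\{T\ge0:T\boldsymbol 1=\boldsymbol a,\ T^\top\boldsymbol 1=\boldsymbol b\}$. For $C\in\mathbb R^{m\times n}$, set
$$\mathrm{OT}(C)=\min_{T\in\mathcal U(\boldsymbol a,\boldsymbol b)}\langle T,C\rangle,\qquad \mathrm{OT}_\Omega(C)=\min_{T\in\mathcal U(\boldsymbol a,\boldsymbol b)}\langle T,C\rangle+\Omega(T).$$
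Adding a constant to $C$ shifts both values equally, so allowing negative costs does not change the possible errors. Comparing the two objectives gives
$$\min_{\mathcal U(\boldsymbol a,\boldsymbol b)}\Omega\ \le\ \mathrm{OT}_\Omega(C)-\mathrm{OT}(C)\ \le\ \max_{\mathcal U(\boldsymbol a,\boldsymbol b)}\Omega.\tag{1}$$
For convex $\Omega$, both ends are sharp. The first is attained at $C=0$. The second is approached by large multiples of a cost whose unique optimal plan is a vertex maximizing $\Omega$.

Since a constant can be subtracted from $\Omega$, what matters is the length of the error interval.

**Definition 1 (Optimal error constant).** $W(\boldsymbol a,\boldsymbol b)$ is the infimum of $U-L$ over all $L,U$ for which some $\frac1\gamma$-smooth $F:\mathbb R^{m\times n}\to\mathbb R$ satisfies
$$\gamma L\le F(C)-\mathrm{OT}(C)\le\gamma U\qquad\text{for all }C.$$

The rescaling $C\mapsto F(\gamma C)/\gamma$ shows that $W$ does not depend on $\gamma>0$. Every $\gamma$-strongly convex regularizer on $\mathcal U(\boldsymbol a,\boldsymbol b)$ gives an admissible $F=\mathrm{OT}_\Omega$.

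The regularizer $-\gamma H$ is $\gamma$-strongly convex. For it, Theorem 1 of Blondel et al. (2018) gives $L=-H(\boldsymbol a)-H(\boldsymbol b)$ and $U=-\max\{H(\boldsymbol a),H(\boldsymbol b)\}$, so that
$$U-L=\min\{H(\boldsymbol a),H(\boldsymbol b)\}.\tag{2}$$

**Information profiles.** Cut $(0,1]$ into consecutive intervals of lengths $a_1,\dots,a_m$, and let $i(u)$ index the one containing $u$. Define $j(u)$ from $\boldsymbol b$ in the same way. The functions
$$\ell_a(u)=\log\frac1{a_{i(u)}},\qquad\ell_b(u)=\log\frac1{b_{j(u)}},\qquad\ell=\min\{\ell_a,\ell_b\}$$
are nondecreasing. We also write $\ell_{i,j}=\min\{\log\frac1{a_i},\log\frac1{b_j}\}$ and
$$J=\int_0^1\ell(u)\,du,\qquad S=\int_0^1\sqrt{\ell(u)}\,du.$$

By (1), the exact interval length for the entropy is $\gamma I$, where $I=H(\boldsymbol a)+H(\boldsymbol b)-\min_{T\in\mathcal U(\boldsymbol a,\boldsymbol b)}H(T)$. Compton et al. (2023, Theorems 3.4 and 4.1) show that this minimum exceeds $\int_0^1\max\{\ell_a,\ell_b\}$ by an amount between $0$ and $1/e$. Hence
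$$J-1/e\ \le\ I\ \le\ J\ \le\ \min\{H(\boldsymbol a),H(\boldsymbol b)\}.\tag{3}$$
Thus the entropic error is governed by $J$. We will see that the optimal error is governed by $S^2$, which is smaller than $J$ by the variance of $\sqrt\ell$.

## 3 Weighted primal ↔ Smooth dual

### 3.1 The regularizer

Every plan satisfies $\log\frac{t_{i,j}}{a_ib_j}\le\ell_{i,j}$. Entries joining two light atoms can therefore contribute most to the entropic error, per unit of mass. We give them a weaker penalty.

Let $\lambda(x)=\sqrt{\max\{x,1\}}$, $r_i=\lambda(\log\frac1{a_i})$ and $s_j=\lambda(\log\frac1{b_j})$. With $A(x)=\sum_{i:r_i>x}a_i$ and $B(x)=\sum_{j:s_j>x}b_j$, define
$$f_i=\int_0^{r_i}\mathbf 1\{A(x)<B(x)\}\,dx,\qquad g_j=\int_0^{s_j}\mathbf 1\{A(x)\ge B(x)\}\,dx,\qquad\rho_{i,j}=f_i+g_j.$$
The vectors $\boldsymbol f$ and $\boldsymbol g$ are obtained in one pass through the sorted marginals, as are
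$$P=\int_0^1\lambda(\ell(u))\,du,\qquad Q=\int_0^1\frac{\ell(u)}{\lambda(\ell(u))}\,du.$$

**Definition 2 (Weighted and shifted entropy).** Let $h(v)=v\log v-v+1$. For $\gamma>0$ and $\eta\in[0,1)$,
$$\Omega(T)=\frac{\gamma P}{(1-\eta)^2}\sum_{i,j}\frac{a_ib_j}{\rho_{i,j}}\;h\!\left(\eta+(1-\eta)\frac{t_{i,j}}{a_ib_j}\right).\tag{4}$$

The weaker penalties do not reduce the strong convexity constant.

**Proposition 1 (Strong convexity).** *The set $\mathcal K=\{T\ge0:\langle T,\rho\rangle=P\}$ contains $\mathcal U(\boldsymbol a,\boldsymbol b)$, and (4) is $\gamma$-strongly convex on $\mathcal K$. In particular, $\mathrm{OT}_\Omega$ is $\frac1\gamma$-smooth.*

We prove this in Appendix A.1.

### 3.2 Dual and semi-dual formulations

Because (4) is separable, the duality framework of Blondel et al. applies. Put $\kappa_{i,j}=\frac{\gamma P}{(1-\eta)\rho_{i,j}}$ and
$$\delta_{i,j}(z)=\frac{a_ib_j}{1-\eta}\big[(v-\eta)z-\kappa_{i,j}h(v)\big],\qquad\text{where }v=\max\{\eta,e^{z/\kappa_{i,j}}\}.$$

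**Proposition 2 (Dual and smooth semi-dual).** *For the regularizer (4),*
$$\mathrm{OT}_\Omega(C)=\max_{\boldsymbol\alpha,\boldsymbol\beta}\ \boldsymbol\alpha^\top\boldsymbol a+\boldsymbol\beta^\top\boldsymbol b-\sum_{i,j}\delta_{i,j}(\alpha_i+\beta_j-c_{i,j}),$$
*and a maximizer $(\boldsymbol\alpha^\star,\boldsymbol\beta^\star)$ yields the optimal plan*
$$t^\star_{i,j}=\frac{a_ib_j}{1-\eta}\left[\exp\!\left(\frac{\alpha_i^\star+\beta_j^\star-c_{i,j}}{\kappa_{i,j}}\right)-\eta\right]_+.\tag{5}$$
*Moreover, $\mathrm{OT}_\Omega(C)=\max_{\boldsymbol\alpha}\boldsymbol\alpha^\top\boldsymbol a-\Gamma(\boldsymbol\alpha)$, where the function*
$$\Gamma(\boldsymbol\alpha)=\max_{T\in\mathcal K,\ T^\top\boldsymbol 1=\boldsymbol b}\langle T,\boldsymbol\alpha\boldsymbol 1^\top-C\rangle-\Omega(T)$$
*is $\frac1\gamma$-smooth.*

The derivation is in Appendix A.2. The semi-dual thus has the same smoothness constant as the entropic one, in the same norm. Given the column sums, membership in $\mathcal K$ is the single constraint $\boldsymbol f^\top T\boldsymbol 1=\boldsymbol f^\top\boldsymbol a$. So $\Gamma$ separates over columns once one scalar multiplier is fixed. No multiplier is needed if $\boldsymbol f=\boldsymbol 0$, as happens when $\boldsymbol a=\boldsymbol b$.

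**Sparsity.** For $\eta>0$, formula (5) sets entries below a threshold to zero, as the squared $2$-norm does. In addition, $\Omega/\gamma$ is then Lipschitz on the polytope, while $\langle T,C\rangle$ grows at least linearly with the distance to its set of minimizers (cf. Mangasarian and Meyer, 1979). For fixed $C$ and small $\gamma$, the plan (5) therefore solves the unregularized problem. If that solution is unique, it has at most $m+n-1$ nonzero entries.

## 4 Theoretical bounds

**Approximation error.** Our first theorem improves (2), and the upper bound $J$ in (3), at unchanged smoothness.

**Theorem 1 (Error of the weighted entropy).** *Let $\Omega$ be given by (4). For all $\boldsymbol a$, $\boldsymbol b$ and $C$,*
$$0\le\mathrm{OT}_\Omega(C)-\mathrm{OT}(C)\le\frac{\gamma PQ}{1-\eta}.$$
*The constant satisfies*
$$PQ\le J\le\min\{H(\boldsymbol a),H(\boldsymbol b)\}\qquad\text{and}\qquad PQ\le S(S+1).$$
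*If no entry of $\boldsymbol a$ or $\boldsymbol b$ exceeds $1/e$, then $PQ=S^2$.*

See Appendix A.3 for the proof. Whenever $PQ<J$, a small $\eta>0$ gives both sparsity and a bound strictly below $\gamma J$. By (3), $PQ$ never exceeds the exact entropic constant $I$ by more than $1/e$, and §5 shows that it can be far smaller.

**Optimality.** Let $\ell_0=\log(1/\max\{a_1,b_1\})$ and
$$\varepsilon(x)=\frac{\log(x+e^2)}{\sqrt{x+e^2}}.$$
On $[0,\infty)$, this function is less than $1$ and decreases to $0$.

**Theorem 2 (Error of arbitrary smoothings).** *There is a universal constant $K$ such that, for all $\boldsymbol a$ and $\boldsymbol b$,*
$$S-K\varepsilon(\ell_0)\ \le\ \sqrt{W(\boldsymbol a,\boldsymbol b)}\ \le\ \sqrt{PQ}\ \le\ S+\tfrac12.$$

The proof is in Appendix A.4. It follows that $PQ/W\to1$ along every sequence of marginals with $S\to\infty$, so no smoothing improves the leading term of Theorem 1. If the largest atom tends to zero, then eventually $PQ=S^2$, and we obtain the stronger conclusion $\sqrt W-S\to0$.

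**Concentrated marginals.** When one atom carries almost all the mass, $W$ is small and the remainder in Theorem 2 can dominate. To cover this case too, define
$$\mu=1-\max\{a_1,b_1\},\qquad N=\sum_i\min\Big\{\frac{a_i}\mu,1\Big\}+\sum_j\min\Big\{\frac{b_j}\mu,1\Big\}\ \ge2,$$
$$R=\mu\sqrt{\log N}+\int_{1-\mu}^1\sqrt{[\ell(u)+\log\mu]_+}\,du.$$

**Theorem 3 (Optimal error for all marginals).** *There is a universal constant $c>0$ such that, for all $\boldsymbol a$ and $\boldsymbol b$,*
$$cR^2\le W(\boldsymbol a,\boldsymbol b)\le16R^2.$$
*The upper bound is achieved by an explicit separable regularizer that is Lipschitz on $\mathcal U(\boldsymbol a,\boldsymbol b)$.*

Appendix A.5 gives this regularizer and the proof.

## 5 Examples

**Comparison with the entropy.** Take $\boldsymbol a=\boldsymbol b\in\triangle^n$. The diagonal plan shows that $I=H(\boldsymbol a)$, so (2) is exact for the entropy. The table gives asymptotic equivalents as $n\to\infty$.

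| Marginal | Entropy, $I$ | Theorem 1, $PQ$ |
|---|---|---|
| Uniform | $\log n$ | $\log n$ |
| Zipf, $a_i\propto1/i$ | $\frac12\log n$ | $\frac49\log n$ |
| Head and tail | $\sqrt{\log n}$ | $(1+\sqrt{\log4})^2<4.75$ |

In the first row, (4) with $\eta=0$ is the entropic regularizer up to a constant. The gain comes from non-uniformity. In the second row, $\ell(u)/\log n\to u$ boundedly, and $4/9$ is optimal by Theorem 2. In the third, $n-4$ equal atoms share the mass $\tau=(\log n)^{-1/2}$, and four equal atoms share the rest. Then
$$S=(1-\tau)\sqrt{\log\tfrac4{1-\tau}}+\tau\sqrt{\log\tfrac{n-4}\tau}\ \longrightarrow\ \sqrt{\log4}+1,$$
whereas $H(\boldsymbol a)\sim\tau\log n$.

These gaps are not caused by underestimating the strong convexity of the entropy. In each example, some set $E$ of atoms has mass $p=\frac12+o(1)$. Let $x_i=\mathbf 1\{i\in E\}-p$ and $d_{i,j}=a_ia_jx_ix_j$. The direction $D$ preserves the marginals, and the second derivative of $-H$ at $\boldsymbol a\boldsymbol a^\top$ along $D$ is $(4p(1-p))^{-2}\|D\|_1^2$. So the best constant for $-\gamma H$ is $\gamma(1+o(1))$.

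**Comparison with the squared $2$-norm.** Take uniform marginals with $m=n\ge4$ even. A checkerboard direction shows that the smallest $\gamma$-strongly convex multiple of the squared $2$-norm is $\frac{\gamma n^2}2\sum_{i,j}t_{i,j}^2$. By (1), its exact interval length is $\gamma(n-1)/2$. Our sparse regularizer has length at most $\gamma\log n/(1-\eta)$. This comparison concerns smoothness in the $\infty$-norm only.

**A concentrated marginal.** Let $\boldsymbol a$ be uniform and $\boldsymbol b=(1-\mu,\mu)$ with $\mu\le\frac12$. The bound (2) has order $\mu\log(1/\mu)$. By Theorem 3, the optimal constant has order $\mu^2\log\min\{m,1/\mu\}$.

## 6 Related work

**Error of a fixed regularizer.** By (1), the best upper constants in Theorem 1 of Blondel et al. (2018) are given by minimum Shannon and Rényi entropy couplings. The profile behind (3) is due to Compton et al. (2023) and Shkel and Yadav (2023), and Lemma 1 below is a version of their argument. Approximation schemes were obtained by Compton (2025) and Wang (2026). Other bounds use the suboptimality gap of a particular cost (Weed, 2018; González-Sanz and Nutz, 2024) or the geometry of continuous problems (Eckstein and Nutz, 2022; Cardoso-Perelló et al., 2026). These works analyze prescribed regularizers, whereas we optimize over them.

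**Optimal smoothing.** The closest lower bounds concern the maximum of finitely many coordinates (Epasto et al., 2020; Samakhoana and Grimmer, 2025b). The latter paper also mixes the argument of the entropy with a fixed distribution, which is the role of $\eta$ in (4). In the Euclidean norm, Samakhoana and Grimmer (2025a) characterize the optimal smoothings of sublinear functions. Srebro et al. (2011) relate good regularizers on general convex sets to martingale inequalities. We are not aware of an earlier evaluation of $W$ for general marginals.

**Weighted entropies.** Coordinate-dependent weights are used in multi-scale online learning (Bubeck et al., 2017). In OT, Van Assel et al. (2023) adapt the regularization to each row or column to control its spread. Our weights depend only on the marginals and are chosen for the worst-case error. Averages of $\sqrt{\log(1/a_i)}$ are familiar from majorizing measures (Talagrand, 1987).

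**Proof techniques.** Lemma 4 is the random-sign argument from prediction with expert advice (Cesa-Bianchi et al., 1997). Samakhoana and Grimmer (2025b) also derive a smoothing lower bound from that setting. Lemma 5 uses the rounding procedure of Altschuler et al. (2017).

## 7 Conclusion

At a given smoothness in the $\infty$-norm, the best approximation error for OT is governed by $S^2$, which can be much smaller than the entropies of the marginals. An explicit regularizer attains it to leading order and allows sparse plans. The exact value of $W$ for general marginals remains open, as does the best error over restricted families of costs, such as squared distances. Our guarantees are worst-case, and we have not evaluated the regularizers numerically.

# Appendix

## A Proofs

We use Chebyshev's integral inequality: $\int_0^1\phi\int_0^1\psi\le\int_0^1\phi\psi$ when $\phi$ and $\psi$ are monotone in the same direction. All constants in $O(\cdot)$ are universal.

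### A.1 Proof of Proposition 1

We start with a rearrangement inequality and three properties of the weights.

**Lemma 1 (Rearrangement).** *Let $T\ge0$ have total mass $\nu\in(0,1]$, with $T\boldsymbol 1\le\boldsymbol a$ and $T^\top\boldsymbol 1\le\boldsymbol b$. For every nondecreasing $\chi$,*
$$\sum_{i,j}t_{i,j}\,\chi(\ell_{i,j})\le\int_{1-\nu}^1\chi(\ell(u))\,du.$$

*Proof.* Fix $x$. The mass of $T$ on $\{(i,j):\ell_{i,j}>x\}$ is at most $\nu$. By the row and column constraints, it is also at most the length of each of $\{\ell_a>x\}$ and $\{\ell_b>x\}$. These sets are empty or are intervals ending at $1$. The least of the three bounds is therefore the length of $\{u>1-\nu:\ell(u)>x\}$. This is stochastic domination between two measures of mass $\nu$, and the claim follows. $\square$

**Lemma 2 (Properties of the weights).**

1. *$\rho_{i,j}\ge\lambda(\ell_{i,j})\ge1$ for all $i,j$.*
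2. *$\langle T,\rho\rangle=P$ for all $T\in\mathcal U(\boldsymbol a,\boldsymbol b)$.*
3. *$\sum_{i,j}a_ib_j/\rho_{i,j}\le\int_0^1du/\lambda(\ell(u))$.*

*Proof.* The indicators defining $f_i$ and $g_j$ sum to one. Hence $f_i+g_j\ge\min\{r_i,s_j\}=\lambda(\ell_{i,j})$, which is part 1.

For part 2, exchanging sums and integrals gives
$$\langle T,\rho\rangle=\boldsymbol f^\top\boldsymbol a+\boldsymbol g^\top\boldsymbol b=\int_0^\infty\big(A\,\mathbf 1\{A<B\}+B\,\mathbf 1\{A\ge B\}\big)\,dx=\int_0^\infty\min\{A,B\}\,dx.$$
Since $\min\{A(x),B(x)\}$ is the length of $\{u:\lambda(\ell(u))>x\}$, the last integral is $P$.

For part 3, apply part 2 to the law of $(i(u),j(u))$ with $u$ uniform. This gives $\int_0^1\rho_{i(u),j(u)}\,du=\int_0^1\lambda(\ell(u))\,du$. By part 1, we then have $f_{i(u)}+g_{j(u)}=\lambda(\ell(u))$ almost everywhere. Both summands are nondecreasing in $u$, so for $x>0$ Chebyshev's inequality yields
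$$\sum_{i,j}a_ib_je^{-x\rho_{i,j}}=\int_0^1e^{-xf_{i(u)}}du\int_0^1e^{-xg_{j(u)}}du\le\int_0^1e^{-x\lambda(\ell(u))}du.$$
Integrating over $x\in(0,\infty)$ proves part 3. $\square$

**Proof of the proposition.** By Lemma 2, $\mathcal K$ is compact and contains $\mathcal U(\boldsymbol a,\boldsymbol b)$. Define
$$\Psi(T)=\sum_{i,j}\frac{a_ib_j}{\rho_{i,j}}\,h\!\left(\frac{t_{i,j}}{a_ib_j}\right),$$
so that
$$\Omega(T)=\frac{\gamma P}{(1-\eta)^2}\,\Psi\big((1-\eta)T+\eta\,\boldsymbol a\boldsymbol b^\top\big).\tag{6}$$
At any $T\in\mathcal K$ with positive entries, the Cauchy–Schwarz inequality gives
$$\nabla^2\Psi(T)[D,D]=\sum_{i,j}\frac{d_{i,j}^2}{\rho_{i,j}t_{i,j}}\ge\frac{\|D\|_1^2}{\langle T,\rho\rangle}=\frac{\|D\|_1^2}P.$$
By continuity, $\Psi$ is $\frac1P$-strongly convex on all of $\mathcal K$. The affine map in (6) sends $\mathcal K$ into itself and multiplies distances by $1-\eta$. Thus $\Omega$ is $\gamma$-strongly convex on $\mathcal K$. $\square$

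### A.2 Derivation of the dual and semi-dual

The primal is convex, its constraints are affine, and the feasible matrix $\boldsymbol a\boldsymbol b^\top$ has positive entries. Strong duality therefore holds, with attained multipliers, whichever equality constraints we dualize.

First dualize both marginals. The Lagrangian separates over entries. Write $z=\alpha_i+\beta_j-c_{i,j}$ and $v=\eta+(1-\eta)t_{i,j}/(a_ib_j)$. The problem for entry $(i,j)$ is
$$\max_{v\ge\eta}\ \frac{a_ib_j}{1-\eta}\big[(v-\eta)z-\kappa_{i,j}h(v)\big].$$
Since $h'(v)=\log v$, its unique solution is $v=\max\{\eta,e^{z/\kappa_{i,j}}\}$. This gives the dual and (5).

Next, add the redundant constraint $T\in\mathcal K$ and dualize only $T\boldsymbol 1=\boldsymbol a$. This gives the semi-dual. By Proposition 1, $\Gamma$ is the conjugate of a $\gamma$-strongly convex function, evaluated at $\boldsymbol\alpha\boldsymbol 1^\top-C$. As $\|\boldsymbol\alpha\boldsymbol 1^\top\|_\infty=\|\boldsymbol\alpha\|_\infty$, it is $\frac1\gamma$-smooth. $\square$

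### A.3 Proof of Theorem 1

The main step is to bound the range of $\Psi$.

**Lemma 3 (Range of the weighted entropy).** *For $T\in\mathcal U(\boldsymbol a,\boldsymbol b)$, we have $0\le\Psi(T)\le Q$.*

*Proof.* The lower bound holds because $h\ge0$. Since $t_{i,j}\le\min\{a_i,b_j\}$, we have $t_{i,j}/(a_ib_j)\le e^{\ell_{i,j}}$. With part 3 of Lemma 2, this gives
$$\Psi(T)\le\sum_{i,j}t_{i,j}\frac{\ell_{i,j}-1}{\rho_{i,j}}+\int_0^1\frac{du}{\lambda(\ell(u))}.\tag{7}$$
For $x\ge0$, the function $y\mapsto(x-1)/y-y$ has derivative $(1-x)/y^2-1\le0$ on $[1,\infty)$. Part 1 of Lemma 2 therefore implies
$$\frac{\ell_{i,j}-1}{\rho_{i,j}}\le\rho_{i,j}+\chi(\ell_{i,j}),\qquad\text{where }\ \chi(x)=\frac{x-1}{\lambda(x)}-\lambda(x)=\begin{cases}x-2,&x\le1,\\-1/\sqrt x,&x\ge1.\end{cases}$$
The function $\chi$ is nondecreasing. By part 2 of Lemma 2 and by Lemma 1, the sum in (7) is at most
$$P+\int_0^1\chi(\ell(u))\,du=\int_0^1\frac{\ell(u)-1}{\lambda(\ell(u))}\,du.$$
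Adding the integral in (7) gives $Q$. $\square$

**Proof of the theorem.** The function $\Psi$ is convex and vanishes at $\boldsymbol a\boldsymbol b^\top$. By Lemma 3, every plan $T$ satisfies
$$0\le\Psi\big((1-\eta)T+\eta\,\boldsymbol a\boldsymbol b^\top\big)\le(1-\eta)Q.$$
The error bound now follows from (6) and (1).

Both $\lambda(\ell)$ and $\ell/\lambda(\ell)$ are nondecreasing, and their product is $\ell$. Chebyshev's inequality gives $PQ\le J$. Also $J\le\min\{\int\ell_a,\int\ell_b\}=\min\{H(\boldsymbol a),H(\boldsymbol b)\}$.

From $\sqrt x\le\lambda(x)\le\sqrt x+1$ we get $Q\le S$ and $P\le S+1$. If no atom exceeds $1/e$, then $\ell\ge1$, and so $P=Q=S$. $\square$

### A.4 Proof of Theorem 2

We test an arbitrary smoothing on random costs. Let $G$ have independent standard normal entries, and consider the Gaussian width
$$w(\boldsymbol a,\boldsymbol b)=\mathbb E\max_{T\in\mathcal U(\boldsymbol a,\boldsymbol b)}\langle T,G\rangle.$$
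Here the marginals may be unsorted and may have zero entries. Using a fixed plan shows that $w\ge0$. Mixing optimal plans shows that, for probability weights $p_k$,
$$w\Big(\sum_kp_k\boldsymbol a^k,\ \sum_kp_k\boldsymbol b^k\Big)\ge\sum_kp_k\,w(\boldsymbol a^k,\boldsymbol b^k).\tag{8}$$

**Lemma 4 (Random costs).** *$W(\boldsymbol a,\boldsymbol b)\ge w(\boldsymbol a,\boldsymbol b)^2/2$.*

*Proof.* Let $F$ be $1$-smooth with $L\le F-\mathrm{OT}\le U$. Smoothness implies
$$F(C+D)\ge F(C)+\langle\nabla F(C),D\rangle-\tfrac12\|D\|_\infty^2.$$
Fix $\sigma\ge0$. Let $X_k$ be a sum of $k$ independent matrices whose entries are independent and uniform on $\{\pm\sigma/\sqrt k\}$. Apply the inequality to each increment and take expectations. The linear terms vanish, so
$$\mathbb E\,\mathrm{OT}(X_k)+U\ \ge\ \mathbb EF(X_k)\ \ge\ F(0)-\frac{\sigma^2}2\ \ge\ L-\frac{\sigma^2}2.$$
As $k\to\infty$, $X_k$ converges in law to $\sigma G$, with bounded second moments. Since $\mathrm{OT}$ is Lipschitz and $G$ has the same law as $-G$, we get $\mathbb E\,\mathrm{OT}(X_k)\to-\sigma w$. Hence $U-L\ge\sigma w-\sigma^2/2$. Take $\sigma=w$. $\square$

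**Lemma 5 (Width for small atoms).** *There is a universal $K_1$ with the following property. If $z\ge0$ and all entries of $\boldsymbol a$ and $\boldsymbol b$ are at most $(z+1)^2e^{-z}$, then*
$$w(\boldsymbol a,\boldsymbol b)\ge\sqrt{2(z+1)}-K_1\varepsilon(z).$$

*Proof.* Since $w\ge0$, any bounded range of $z$ is covered by increasing $K_1$. So assume that $z$ exceeds a large universal constant. Put
$$\theta=\sqrt{2z-10\log(z+1)},\qquad p=\mathbb P(G_{1,1}>\theta).$$
The standard Gaussian tail bound gives, for large $z$,
$$p\ge\frac\theta{1+\theta^2}\,\frac{e^{-\theta^2/2}}{\sqrt{2\pi}}\ge(z+1)^4e^{-z}.$$

Let $\xi_{i,j}=\mathbf 1\{G_{i,j}>\theta\}$, and let $M$ have entries $a_ib_j\xi_{i,j}/p$. Its $i$-th row sum has mean $a_i$ and variance at most
$$\frac{a_i^2}p\sum_jb_j^2\le\frac{a_i^2\|\boldsymbol b\|_\infty}p\le\frac{a_i^2}{(z+1)^2}.$$
The expected excess of this row sum over $a_i$ is half its mean absolute deviation, hence at most $a_i/(2(z+1))$. The same holds for columns, with $b_j$ in place of $a_i$.

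Scale each overfull row down to sum $a_i$, and then each overfull column down to sum $b_j$. Call the result $M'$. The mass removed is at most the sum of the original row and column excesses. Since $\mathbb E\|M\|_1=1$,
$$\mathbb E\|M'\|_1\ge1-\frac1{z+1}.$$
The row and column deficits of $M'$ are nonnegative vectors, each of total mass $1-\|M'\|_1$. If this mass is positive, add to $M'$ their outer product divided by it. We obtain a plan $T\ge M'$ in $\mathcal U(\boldsymbol a,\boldsymbol b)$ that depends on $G$ only through $\xi$.

If $\xi_{i,j}=1$, then $\mathbb E[G_{i,j}\mid\xi]\ge\theta$. Otherwise,
$$\mathbb E[G_{i,j}\mid\xi]=-\frac{e^{-\theta^2/2}}{\sqrt{2\pi}\,(1-p)}\ge-1.$$
Since $M'$ is supported where $\xi_{i,j}=1$,
$$w\ \ge\ \mathbb E\langle T,G\rangle\ \ge\ \theta\,\mathbb E\|M'\|_1-\big(1-\mathbb E\|M'\|_1\big)\ \ge\ \theta-\frac{\theta+1}{z+1}.$$
Finally, $\sqrt{2(z+1)}-\theta\le\frac{2+10\log(z+1)}{\sqrt{2(z+1)}}$. Both this quantity and $\frac{\theta+1}{z+1}$ are $O(\varepsilon(z))$. $\square$

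**Lemma 6 (Width for arbitrary marginals).** *There is a universal $K$ such that $w(\boldsymbol a,\boldsymbol b)\ge\sqrt2\,\big(S-K\varepsilon(\ell_0)\big)$. This includes the cases $m=1$ and $n=1$.*

*Proof.* Assign atom $i$ of $\boldsymbol a$ to level $\lfloor\log(1/a_i)\rfloor$. Let $\pi_k$ be the mass of level $k$. For $\pi_k>0$, let $\boldsymbol a^k$ be $\boldsymbol a$ conditioned on that level. Define $\pi'_k$ and $\boldsymbol b^k$ from $\boldsymbol b$ in the same way. Put
$$k(u)=\lfloor\ell_a(u)\rfloor,\qquad k'(u)=\lfloor\ell_b(u)\rfloor,\qquad z(u)=\min\{k(u),k'(u)\}.$$
Then $\ell(u)\le z(u)+1$ and $z(u)\ge k_0:=\lfloor\ell_0\rfloor$. We have the finite mixtures $\boldsymbol a=\int_0^1\boldsymbol a^{k(u)}du$ and $\boldsymbol b=\int_0^1\boldsymbol b^{k'(u)}du$. By (8),
$$w(\boldsymbol a,\boldsymbol b)\ge\int_0^1w\big(\boldsymbol a^{k(u)},\boldsymbol b^{k'(u)}\big)\,du.\tag{9}$$

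Call $u$ *good* if $\pi_{k(u)}\ge(k(u)+1)^{-2}$ and $\pi'_{k'(u)}\ge(k'(u)+1)^{-2}$. Fix a good $u$ and drop it from the notation. The entries of $\boldsymbol a^k$ are at most
$$\min\{1,(k+1)^2e^{-k}\}\le(z+1)^2e^{-z}.$$
Indeed, the right side equals $1$ if $z=0$, and $(x+1)^2e^{-x}$ decreases for $x\ge1$. The same bound holds for $\boldsymbol b^{k'}$. By Lemma 5, the integrand in (9) is at least $\sqrt{2\ell(u)}-K_1\varepsilon(k_0)$.

For the remaining $u$, the integrand is nonnegative. Summing over the levels of either marginal that violate the mass condition gives
$$\int_{u\text{ not good}}\sqrt{\ell(u)}\,du\le2\sum_{k\ge k_0}\frac{\sqrt{k+1}}{(k+1)^2}\le\frac6{\sqrt{k_0+1}}.$$
Consequently
$$w\ge\sqrt2\,S-K_1\varepsilon(k_0)-\frac{6\sqrt2}{\sqrt{k_0+1}}.$$
Both error terms are $O(\varepsilon(\ell_0))$. $\square$

**Proof of the theorem.** Lemmas 4 and 6 give $\sqrt W\ge w/\sqrt2\ge S-K\varepsilon(\ell_0)$. Proposition 1 and Theorem 1, with $\eta=0$, give $W\le PQ\le S(S+1)\le(S+\frac12)^2$. $\square$

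### A.5 Proof of Theorem 3

The quantities $W$, $\mu$, $N$ and $R$ are symmetric in $\boldsymbol a$ and $\boldsymbol b$. We first construct the regularizer, and then account for the first term of $R$.

**Lemma 7 (Regularizing away from the heaviest atom).** *Suppose that $b_1=1-\mu$. Let $\bar a_i=\min\{a_i,\mu\}$ and $Z=\sum_i\bar a_i$. For $j\ge2$, set*
$$q_{i,j}=\frac{\bar a_ib_j}Z,\qquad\sigma_{i,j}=\sqrt{\log N}+\sqrt{[\ell_{i,j}+\log\mu]_+}.$$
*On $\mathcal U(\boldsymbol a,\boldsymbol b)$, the function*
$$\widetilde\Omega(T)=8\gamma R\sum_i\sum_{j\ge2}\frac{q_{i,j}}{\sigma_{i,j}}\,h\!\left(1+\frac{t_{i,j}}{q_{i,j}}\right)$$
*is Lipschitz and $\gamma$-strongly convex, and $0\le\widetilde\Omega\le16\gamma R^2$.*

*Proof.* Sums in this proof run over all $i$ and over $j\ge2$. The function is nonnegative and continuously differentiable on a neighborhood of the polytope, hence Lipschitz on it.

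Note that $\mu\le Z\le\mu N$. Both $(q_{i,j})_{j\ge2}$ and $(t_{i,j})_{j\ge2}$ have total mass $\mu$, row sums at most $a_i$ and column sums $b_j$. Lemma 1 gives
$$\sum\sigma_{i,j}t_{i,j}\le R,\qquad\sum\sigma_{i,j}q_{i,j}\le R.\tag{10}$$
A difference $D$ of two plans has zero row sums, so $\|D\|_1\le2\sum|d_{i,j}|$. By Cauchy–Schwarz and (10),
$$\nabla^2\widetilde\Omega(T)[D,D]=8\gamma R\sum\frac{d_{i,j}^2}{\sigma_{i,j}(t_{i,j}+q_{i,j})}\ge4\gamma\Big(\sum|d_{i,j}|\Big)^2\ge\gamma\|D\|_1^2.$$

For $j\ge2$ we have $b_j\le\mu$, and so $t_{i,j}\le\min\{\bar a_i,b_j\}$. Therefore
$$\frac{t_{i,j}}{q_{i,j}}\le\frac{N\mu}{\max\{\bar a_i,b_j\}}=Ne^{[\ell_{i,j}+\log\mu]_+}.$$
As $N\ge2$, it follows that
$$\log\Big(1+\frac{t_{i,j}}{q_{i,j}}\Big)\le2\log N+[\ell_{i,j}+\log\mu]_+\le2\sigma_{i,j}^2.$$
Using $h(1+x)\le x\log(1+x)$ and (10), we conclude that $\widetilde\Omega(T)\le16\gamma R\sum\sigma_{i,j}t_{i,j}\le16\gamma R^2$. $\square$

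**Lemma 8 (Merging atoms).** *There is a universal $c_1>0$ such that $\sqrt{W(\boldsymbol a,\boldsymbol b)}\ge c_1\mu\sqrt{\log N}$.*

*Proof.* Merging atoms cannot increase $W$. Indeed, a cost for the merged marginals extends to a block-constant cost for the original ones. This extension is linear and preserves both the $\infty$-norm and the OT value, so it transfers any smoothing to the merged problem.

Each marginal can be merged into two groups of mass at least $\mu/3$. If its largest atom is at least $\mu/3$, separate that atom from the rest, which has mass at least $\mu$. Otherwise, collect atoms until their mass first reaches $\mu/3$. The rest then has mass at least $1-2\mu/3\ge\mu/3$.

By symmetry, assume that $\sum_i\min\{a_i,\mu\}\ge N\mu/2$. Scan the atoms of $\boldsymbol a$, closing a group whenever its truncated masses $\min\{a_i,\mu\}$ add up to at least $\mu/3$. Each closed group has truncated mass less than $4\mu/3$. The leftover has truncated mass less than $\mu/3$, and we add it to the last group. If there are $k$ groups, then $N\mu/2<(4k+1)\mu/3$, which implies $k\ge N/4$ because $N\ge2$. If $k=1$, use the two-group partition instead.

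We obtain merged marginals $\boldsymbol a'\in\triangle^k$ and $\boldsymbol b'\in\triangle^2$ with all entries at least $\mu/3$, with $b'_2\le\frac12$, and with $k\ge\max\{2,N/4\}\ge N^{1/3}$.

Let $i^*$ maximize $G_{i,2}$ over $i\le k$, and let $\boldsymbol e_{i^*}$ be the corresponding basis vector. Define the columns
$$\boldsymbol t_2=\Big(b_2'-\frac\mu6\Big)\boldsymbol a'+\frac\mu6\boldsymbol e_{i^*},\qquad\boldsymbol t_1=\boldsymbol a'-\boldsymbol t_2.$$
Since $b'_2\le\frac12$ and $\mu/6\le a'_{i^*}/2$, we have $\boldsymbol 0\le\boldsymbol t_2\le\boldsymbol a'$. Thus $T\in\mathcal U(\boldsymbol a',\boldsymbol b')$. This plan is independent of the first column of $G$, so
$$w(\boldsymbol a',\boldsymbol b')\ge\mathbb E\langle T,G\rangle=\frac\mu6\,\mathbb E\max_{i\le k}G_{i,2}.$$
The expected maximum of $k\ge2$ independent standard normal variables is at least a universal multiple of $\sqrt{\log k}$. Lemma 4 completes the proof. $\square$

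**Proof of the theorem.** The upper bound follows from Lemma 7 and (1), after exchanging the marginals if necessary.

For the lower bound, write $R=\mu\sqrt{\log N}+R'$. Take $u$ uniform on $(1-\mu,1]$, and let $\hat{\boldsymbol a}$ and $\hat{\boldsymbol b}$ be the laws of $i(u)$ and $j(u)$. Then $\mu\hat{\boldsymbol a}\le\boldsymbol a$ and $\mu\hat{\boldsymbol b}\le\boldsymbol b$. This has two consequences.

First, $(\boldsymbol a,\boldsymbol b)$ is a mixture in which $(\hat{\boldsymbol a},\hat{\boldsymbol b})$ has weight $\mu$. By (8) and $w\ge0$, we get $w(\boldsymbol a,\boldsymbol b)\ge\mu\,w(\hat{\boldsymbol a},\hat{\boldsymbol b})$.

Second, for $u>1-\mu$,
$$\min\Big\{\log\frac1{\hat a_{i(u)}},\ \log\frac1{\hat b_{j(u)}}\Big\}\ge[\ell(u)+\log\mu]_+.$$
Let $\hat S$ be the quantity $S$ for $(\hat{\boldsymbol a},\hat{\boldsymbol b})$, after deleting zero entries and sorting. Apply Lemma 1 to these marginals, with the law of $(i(u),j(u))$ as the plan and $\chi(x)=\sqrt x$. This gives $\hat S\ge R'/\mu$.

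By Lemmas 4 and 6, and since $\varepsilon<1$,
$$\sqrt{W(\boldsymbol a,\boldsymbol b)}\ge\mu(\hat S-K)\ge R'-K\mu.$$
Combining this with $N\ge2$ and Lemma 8, we obtain
$$R\le\sqrt W+\Big(1+\frac K{\sqrt{\log2}}\Big)\mu\sqrt{\log N}\le\left[1+\frac1{c_1}\Big(1+\frac K{\sqrt{\log2}}\Big)\right]\sqrt W.$$
Squaring gives the lower bound. $\square$
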